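# MINIMUM RANK AND ITERATED SQUARED MULTIPLE CORRELATIONS

Claude

*Autonomous unpublished manuscript*

This paper analyzes the Tryon–Kaiser iteration, in which every communality is repeatedly replaced by the squared multiple correlation computed from the current reduced matrix. For a covariance matrix without isolated variables, the iteration is shown to converge geometrically from almost every starting point if and only if some reduced matrix satisfies the row deletion condition of Anderson and Rubin. That matrix is then the limit and the only reduced matrix of minimum rank, and the exact rate is found. For almost every covariance matrix of order $n\ge7$ the iteration fails to converge from almost every real start, but its real part converges from every start in the upper half-plane. This limit is a $\sqrt N$-consistent estimator of the unique variances, computed without knowing the number $r$ of factors, when the population satisfies the row deletion condition, $n\ge7$ and $n\ne2r+2$.

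Key words: factor analysis, communalities, minimum rank, minimum trace, squared multiple correlation, Cauchy distribution.

## Introduction

Let $\Sigma$ be an $n\times n$ covariance matrix. For diagonal $D$, the matrix $L=\Sigma-D$ is called a reduced matrix. Minimum rank factor analysis (MRFA) asks for a Gramian reduced matrix of least rank, and minimum trace factor analysis (MTFA) for one of least trace. Della Riccia and Shapiro [1982] proved that the MTFA solution is unique. They also showed that a Gramian reduced matrix of rank $r<n/2$, with no vanishing principal minor of order $r$, is the unique MRFA solution. Two questions arise. How is that solution to be found, given that MTFA can miss it even for $r=1$ [Ledermann, 1939]? And what should replace it for a sample covariance matrix, whose rank usually cannot be reduced so far?

The standard sufficient condition for uniqueness is more general. A symmetric matrix of rank $r$ satisfies the *row deletion condition* of Anderson and Rubin [1956] if, after any one row is deleted, there remain two disjoint sets of $r$ linearly independent rows.

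The existing guarantees for iterative and convex methods need assumptions of another kind. MTFA is exact when all leverages of the column space of $L$ are below $1/2$ [Saunderson, Chandrasekaran, Parrilo & Willsky, 2012], a property that depends on the units of measurement. Small leverages are also assumed by Zhang, Cai and Wu [2022] and by Li and Shkolnik [2024]. The explicit formulas of Albert [1944] and Ihara and Kano [1986] require a choice of suitable submatrices and of their order [see also Kano, 1990]. The general minimum rank problem is NP-hard [Tunçel, Vavasis & Xu, 2022].

We approach both questions through one of the oldest procedures in the subject. Let $\Sigma_{(j)}$ be $\Sigma$ without row and column $j$, and let $s_j$ be column $j$ without its diagonal entry. Put

$$\Phi_j(d)=\sigma_{jj}-s_j^t(\Sigma_{(j)}-D_{(j)})^{-1}s_j=d_j+\frac1{[(\Sigma-D)^{-1}]_{jj}}.\tag{1}$$

The vector $\Phi(0)$ gives the usual squared multiple correlation estimates [Guttman, 1956]. The procedure associated with Tryon [1957] and Kaiser [1959] repeats this step:

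$$d^{(m+1)}=\Phi(d^{(m)}).\tag{2}$$

It costs one matrix inversion per step, is equivariant under changes of scale, and uses neither weights nor the number of factors. From numerical trials Kaiser suggested that it works exactly when the minimum rank communalities are unique, and he concluded that it is not of practical use. We know of no proof of convergence.

Our results are the following.

1. The exponential rate of every coordinate of (2) is determined for almost every start (Theorem 5). The whole vector converges geometrically if and only if some reduced matrix satisfies the row deletion condition (Theorem 6).
2. Uniqueness of the minimum rank solution is not sufficient. For $n\ge8$ and generic loadings the threshold is $r=n/2$ (Corollary 2).
3. For almost every matrix of order $n\ge7$, the iterates from a Cauchy start have limiting Cauchy distributions (Theorem 7 and Lemma 5). Their medians are $\sqrt N$-consistent for the unique variances if the population satisfies the row deletion condition and $n\ne2r+2$ (Theorem 8).

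All of these follow from the behavior of (2) at complex starting values. In one variable, the passage from complex orbits to almost all real orbits is a known method in the theory of inner functions [Aaronson, 1978; Doering & Mañé, 1991].

Throughout, $\Sigma$ may be any real symmetric matrix with no *isolated* variable, meaning that $s_j\ne0$ for all $j$. (An isolated variable has $\Phi_j\equiv\sigma_{jj}$ and can be removed.) Reduced matrices are not assumed Gramian unless this is stated, and arithmetic is exact. We write $D=\operatorname{diag}(d_j)$, $W=\operatorname{diag}(w_j)$, etc., and $i=\sqrt{-1}$. The null space and column space of $L$ are $\ker L$ and $\operatorname{col}L$. For an index set $A$ we put $p(A)=\sum_{j\in A}p_j$, and $U_A$ denotes the vectors of a subspace $U$ that vanish outside $A$. The *leverages* of $U$ are the diagonal entries of its orthogonal projector. "Almost every" refers to Lebesgue measure. Convergence to $d$ is *geometric* if $\limsup\|d^{(m)}-d\|^{1/m}<1$.

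## Half-Planes, Cauchy Laws and Leverages

Let $H=\{z:\operatorname{Im}z>0\}$, with the hyperbolic distance $\delta$ given by the length element $|dz|/\operatorname{Im}z$. On $H^n$ put $\delta(z,z')=\max_j\delta(z_j,z_j')$. The functions $\log\operatorname{Im}z$ and $\log|z-c|$, for real $c$, are 1-Lipschitz on $H$.

The *slope* of a pair $(x,y)$ is $y/x$. For a real $2\times2$ matrix $g$, let $g(z)$ be the slope of $g(1,z)^t$. If $\det g>0$ this map is an isometry of $H$. So is $z\mapsto-\bar z$.

**Theorem 1** (*Schwarz–Pick lemma*; see Rudin [1969]). If $f:H^n\to H$ is holomorphic, then $\delta(f(z),f(z'))\le\delta(z,z')$.

For $\zeta\in H$, let $\mathcal C(\zeta)$ be the Cauchy law with median $\operatorname{Re}\zeta$ and scale $\operatorname{Im}\zeta$. It is the law of $\xi=\operatorname{Re}\zeta+\operatorname{Im}\zeta\tan\theta$, with $\theta$ uniform on $(-\pi/2,\pi/2)$. Since $|\xi|\le|\zeta|/\cos\theta$,

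$$\Pr\{|\xi|>\lambda|\zeta|\}\le1/\lambda,\qquad\lambda>0.\tag{3}$$

**Theorem 2** [cf. Letac, 1977]. Let $f$ be a real rational function that maps $H^n$ holomorphically into $H$. If the $\xi_j$ are independent with laws $\mathcal C(z_j)$, then $f(\xi)$ has law $\mathcal C(f(z))$.

Indeed, for $u>0$ the function $e^{iuf}$ is bounded and holomorphic. Poisson's formula in each variable gives $Ee^{iuf(\xi+i\varepsilon)}=e^{iuf(z+i\varepsilon)}$, where $i\varepsilon$ is added to every coordinate. Letting $\varepsilon\downarrow0$ gives the characteristic function of $\mathcal C(f(z))$.

**Theorem 3** [Edmonds, 1970; Fujishige, 1980; Barthe, 1998]. Let $U$ be a subspace of $R^T$, with $T$ finite. The closure of the set of leverage vectors of the spaces $WU$, $w>0$, is the polytope

$$\mathcal P(U)=\{p:\ p(T)=\dim U,\quad p(A)\ge\dim U_A\text{ for all }A\subset T\}.\tag{4}$$

Its point $q$ of least Euclidean norm satisfies $q(A)=\dim U_A$ for every set of the form $A=\{j:q_j\ge c\}$.

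For a symmetric matrix $L$ of rank $r$, put $r(A)=\dim(\operatorname{col}L)_A$. The rows outside $A$ have rank $r-r(A)$. By the base packing theorem of Edmonds [1965], the rows other than $j$ contain two disjoint independent sets of size $r$ if and only if $|A|-1\ge2r(A)$ for all $A$ containing $j$. Hence the row deletion condition is equivalent to

$$\mu(L):=\max_{A\ne\emptyset}\frac{r(A)}{|A|}<\frac12.\tag{5}$$

We shall also use the identity

$$\dim(\ker L)_{A^c}=n-r-|A|+r(A).\tag{6}$$

## The Distribution of the Iterates

**Lemma 1.** For $z\in H^n$ and each $j$, there is a unique complex vector $x$ with $x_j=1$ and $(\Sigma x)_k=z_kx_k$ for $k\ne j$. It satisfies $(\Sigma x)_j=\Phi_j(z)$ and

$$\operatorname{Im}\Phi_j(z)=-\sum_{k\ne j}|x_k|^2\operatorname{Im}z_k<0.\tag{7}$$

*Proof.* The matrix $\Sigma_{(j)}-Z_{(j)}$ has negative definite imaginary part and is therefore nonsingular. The coordinates $x_k$, $k\neq j$, form the nonzero vector $-(\Sigma_{(j)}-Z_{(j)})^{-1}s_j$, so $(\Sigma x)_j=\Phi_j(z)$. The number $\bar x^t\Sigma x=\Phi_j(z)+\sum_{k\ne j}z_k|x_k|^2$ is real, which gives (7). □

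Thus $\Phi$ interchanges $H^n$ and its complex conjugate, and $\Psi(z)=\overline{\Phi(z)}$ maps $H^n$ into itself. Theorem 1, applied to each $-\Phi_j$, gives

$$\delta(\Psi(z),\Psi(z'))\le\delta(z,z').\tag{8}$$

Fix $z^{(0)}\in H^n$ and put $z^{(m+1)}=\Psi(z^{(m)})$. Up to conjugation at odd steps, this is (2) with a complex start. By a *Cauchy start* we mean a real random vector $d^{(0)}$ with independent coordinates of laws $\mathcal C(z_j^{(0)})$. Its law has the same null sets as Lebesgue measure.

**Theorem 4.** For a Cauchy start, all iterates (2) are defined with probability one. The variable $d_j^{(m)}$ has law $\mathcal C(z_j^{(m)})$, and $d_j^{(m+1)}-d_j^{(m)}$ has law $\mathcal C(z_j^{(m+1)}-\bar z_j^{(m)})$.

*Proof.* By induction, each iterate is a real rational function of the start and is holomorphic on $H^n$. The determinants that occur in the next step do not vanish on $H^n$, so they vanish only on a null set of real starts. Even iterates take their values in the upper half-plane, and odd iterates in the lower one. Hence Theorem 2 applies, after a change of sign if necessary, to each iterate and to the difference of two consecutive iterates. □

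**Corollary 1.** Let $c$ be real. For almost every $d^{(0)}$,

$$\log|d_j^{(m)}-c|=\log|z_j^{(m)}-c|+O(\log m),\tag{9}$$

$$\log|d_j^{(m+1)}-d_j^{(m)}|=\log|z_j^{(m+1)}-\bar z_j^{(m)}|+O(\log m).\tag{10}$$

*Proof.* If $\xi$ has law $\mathcal C(\zeta)$, then $-1/\xi$ has law $\mathcal C(-1/\zeta)$. Apply (3) to both with $\lambda=m^2$ and use the Borel–Cantelli lemma. □

## Necessary and Sufficient Conditions for Convergence

Regard the space of pairs $(x,y)\in R^{2n}$ as a sum of $n$ planes with coordinates $(x_j,y_j)$, and put $J(x,y)=(-y,x)$. A subspace $\Lambda$ is *Lagrangian* if $J\Lambda=\Lambda^\perp$. The graph $\Lambda_\Sigma=\{(x,\Sigma x)\}$ is an example. The group $G$ of block diagonal matrices, with real $2\times2$ blocks $g_j$ of determinant one, preserves the class of Lagrangian subspaces. It also acts on $H^n$ by isometries. We abbreviate the point $(i,\dots,i)$ to $i$.

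Let $P=P(\Lambda)$ be the orthogonal projector on $\Lambda$, and let $P_j(\Lambda)$ be its $j$th diagonal $2\times2$ block. We have $JP=(I-P)J$, and hence $\operatorname{tr}P_j=1$.

**Lemma 2.** If $g\in G$ and $g(z)=i$, then

$$g_j(\Psi_j(z))=P_j(g\Lambda_\Sigma)(i).\tag{11}$$

In particular, $\Psi(z)=z$ if and only if $P_j(g\Lambda_\Sigma)=I/2$ for all $j$.

*Proof.* Let $\eta$ be the complex vector equal to $(1,-i)$ in plane $j$ and to zero elsewhere, so that $J\eta=i\eta$. Put $v=P(g\Lambda_\Sigma)\eta$. Then $Jv+iv=i\eta$. Therefore $v\ne0$, and $v$ satisfies $y_k=ix_k$ in each plane $k\ne j$. Consequently $g^{-1}v$ is a nonzero multiple of $(x,\Sigma x)$, with $x$ as in Lemma 1, and its slope in plane $j$ is $\Phi_j(z)$. The component of $v$ in that plane is $P_j(1,-i)^t$. Conjugation gives (11). Finally, a symmetric matrix of trace one fixes the slope $i$ only if it equals $I/2$. □

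Call a subspace $K\subset\Lambda$ *aligned* if its projection on every plane has dimension at most one. Its *support* $T(K)$ is the set of indices for which this projection is a line. The slope of the $j$th line is denoted by $c_j\in R\cup\{\infty\}$. The *excess* of $K$ is

$$e(K)=2\dim K-|T(K)|.$$

For example, $\{(x,\Sigma x):x\in\ker(\Sigma-D)\}$ is aligned, with slopes $d_j$. We call $\Lambda$ *semistable* if every aligned subspace has $e(K)\le0$, and *stable* if every nonzero aligned subspace has $e(K)<0$. Both properties are invariant under $G$.

The next two lemmas specialize ideas of Kempf and Ness [1979]. The compactness argument in Lemma 4 is Richardson's [see Birkes, 1971]. Let $V(g)$ be the logarithm of the factor by which $g$ multiplies volume on $\Lambda$. Let $a(v)\in G$ multiply $x_j$ by $e^{-v_j}$ and $y_j$ by $e^{v_j}$.

**Lemma 3.** Let $v\ge0$ take the values $\theta_1>\dots>\theta_p>0$ on the sets $T_1,\dots,T_p$ and vanish on the remaining set $T_0$. Put $\theta_{p+1}=0$. Define

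- $M_l$ as the space of vectors $(x,0)\in\Lambda$ with $x$ vanishing outside $T_1\cup\dots\cup T_l$;
- $K_l$ as the space of restrictions of these $x$ to $T_l$;
- $\Lambda_0$ as the space of restrictions to $T_0$ of the vectors of $\Lambda$ with $y_j=0$ for all $j\notin T_0$.

Then $\Lambda_0$ is Lagrangian, and as $s\to\infty$,

$$a(sv)\Lambda\to\Lambda_\infty:=\Lambda_0\oplus\bigoplus_{l=1}^p(K_l\times K_l^\perp),\tag{12}$$

$$V(a(sv))=s\sum_{l=1}^p(\theta_l-\theta_{l+1})\big(|T_1\cup\dots\cup T_l|-2\dim M_l\big)+O(1).\tag{13}$$

*Proof.* Group the coordinates by their growth rates under $a(sv)$, and take a basis of $\Lambda$ in echelon form with the fastest group first. After division by its growth factor, the image of each basis vector tends to its component in its leading group. These components are linearly independent. So the limit exists and is the direct sum, over the groups, of the spaces of leading components. Moreover $V(a(sv))$ equals $s$ times the sum of the growth rates of the basis vectors, plus $O(1)$.

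The leading components of rate $0$ form $\Lambda_0$, and those of rate $-\theta_l$ form $K_l$. The limit is Lagrangian and splits along $T_0,\dots,T_p$, so each of these summands is Lagrangian. The components of rate $\theta_l$ must therefore form $K_l^\perp$. The sum of the rates is $\sum_l\theta_l(|T_l|-2\dim K_l)$. Since $\dim M_l=\dim K_1+\dots+\dim K_l$, summation by parts gives (13). □

**Lemma 4.** If $\Lambda$ is semistable, there are $g\in G$ for which all the blocks $P_j(g\Lambda)$ are arbitrarily close to $I/2$. If $\Lambda$ is stable, then $V(g)\to\infty$ as $\|g\|\to\infty$, and for some $g$ all these blocks equal $I/2$.

*Proof.* Write $g=o'a(v)o$, where $v\ge0$ and the blocks of $o,o'$ are rotations. Let the columns of $Q$ be an orthonormal basis of $\Lambda$. By the Cauchy–Binet formula,

$$e^{2V(g)}=\sum_\beta m_\beta(o)^2\exp(2\omega_\beta^tv),$$

where the $m_\beta(o)$ are the maximal minors of $oQ$ and the $\omega_\beta$ are fixed vectors.

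Fix $o$ and apply (13) to $o\Lambda$. For every $v\ge0$, the quantity $\max\{\omega_\beta^tv:m_\beta(o)\ne0\}$ is at least $0$ in the semistable case and at least $\max_jv_j$ in the stable case. The minors that are nonzero at $o$ stay away from zero near $o$. By compactness there is a constant $C$ such that, respectively, $V(g)\ge-C$ or $V(g)\ge\max_jv_j-C$ for all $g$.

If $X$ is block diagonal with traceless blocks, the derivative of $V(e^{sX}g)$ at $s=0$ is $\sum_j\operatorname{tr}(P_j(g\Lambda)X_j)$. Along the flow $\dot g_j=-(P_j(g\Lambda)-I/2)g_j$, which exists for all time, $V$ therefore decreases at the rate $\sum_j\operatorname{tr}(P_j-I/2)^2$. Since $V$ is bounded below, this rate has infimum zero. In the stable case $V$ attains its minimum, and the rate vanishes there. □

Call an aligned subspace $K\subset\Lambda_\Sigma$ a *core* if every proper subspace of $K$ has smaller excess and no aligned subspace containing $K$ has larger excess. A core exists: among the aligned subspaces of greatest excess, take one of least dimension. It may be $\{0\}$.

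Choosing a coordinate on each of its lines identifies a core $K$ with a subspace of $R^T$, where $T=T(K)$. Let $q$ be the point of least norm in $\mathcal P(K)$. Put $q_j=1/2$ for $j\notin T$, and define $\kappa_j=(1-q_j)/q_j$.

**Theorem 5** (*rates of all coordinates*). Let $K$ be a core with support $T$ and slopes $c_j$. Then $0<\kappa_j<1$ on $T$, and for almost every $d^{(0)}$:

(a) if $j\in T$ and $c_j$ is finite, then $|d_j^{(m)}-c_j|^{1/m}\to\kappa_j$;

(b) if $j\in T$ and $c_j=\infty$, then $|d_j^{(m)}|^{1/m}\to1/\kappa_j$;

(c) if $j\notin T$, then $|d_j^{(m+1)}-d_j^{(m)}|^{1/m}\to1$.

*Proof.* Let $T_1,\dots,T_p$ be the level sets of $q$ on $T$, in decreasing order of $q$. If $q=1$ on $T_1$, Theorem 3 shows that $K$ contains a nonzero vector lying in a single plane. The corresponding variable would be isolated, so $q<1$. The vectors of $K$ that vanish on $T_p$ form a proper subspace. By Theorem 3 its codimension is $q(T_p)$, so its excess is at least $e(K)-2q(T_p)+|T_p|$. Since $K$ is a core, $2q(T_p)>|T_p|$. Thus $1/2<q_j<1$ on $T$.

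Choose $g^{(0)}\in G$ that carries the lines of $K$ to the $x$-axes. Apply Lemma 3 to $g^{(0)}\Lambda_\Sigma$ with $v_j=-\frac12\log\kappa_j$. The space $M_p$ is aligned, contains $g^{(0)}K$ and has the same support. Hence $M_p=g^{(0)}K$.

We examine the summands of (12). Let $A\subset T_l$ and $B=T_1\cup\dots\cup T_{l-1}$. By Theorem 3,

$$\dim(K_l)_A=\dim K_{A\cup B}-\dim K_B\le q(A\cup B)-q(B)=q(A),$$

with equality for $A=T_l$. So the restriction of $q$ to $T_l$ lies in $\mathcal P(K_l)$, and it is a limit of leverage vectors of spaces $WK_l$. The blocks $\operatorname{diag}(w_j,1/w_j)$ carry $K_l\times K_l^\perp$ to $WK_l\times(WK_l)^\perp$. The blocks $P_j$ of this space can thus be made arbitrarily close to $\operatorname{diag}(q_j,1-q_j)$.

Next let $K'\subset\Lambda_0$ be aligned. Consider the vectors of $g^{(0)}\Lambda_\Sigma$ that have $y_j=0$ on $T$ and whose restrictions to $T_0$ lie in $K'$. They form an aligned subspace containing $g^{(0)}K$, of excess $e(K)+e(K')$. Hence $e(K')\le0$. So $\Lambda_0$ is semistable, and Lemma 4 applies to it.

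Given $\varepsilon>0$, we can therefore choose $h\in G$, with diagonal blocks on $T$, such that

$$\delta\big(P_j(h\Lambda_\infty)(i),\,i\kappa_j\big)<\varepsilon\qquad\text{for all }j.$$

Note that $h$ commutes with $a(v)$. For $m\ge1$ put $g^{(m)}=h\,a(mv)g^{(0)}$ and $\gamma^{(m)}=(g^{(m)})^{-1}(i)$. Then $g^{(m)}\Lambda_\Sigma\to h\Lambda_\infty$, and $g^{(m)}(\gamma^{(m+1)})$ has coordinates $i\kappa_j$. Lemma 2 gives $\delta(\Psi(\gamma^{(m)}),\gamma^{(m+1)})<\varepsilon$ for all large $m$. By (8) and the triangle inequality,

$$\delta(z^{(m)},\gamma^{(m)})\le\varepsilon m+O(1).$$

The point $\gamma^{(m)}$ is at the constant distance $\delta(h^{-1}(i),i)$ from $(a(mv)g^{(0)})^{-1}(i)$, and the latter point does not depend on $\varepsilon$. It follows that

$$\delta\big(z_j^{(m)},\,(g_j^{(0)})^{-1}(i\kappa_j^m)\big)=o(m).\tag{14}$$

In case (a), the second point in (14) differs from $c_j$ by a quantity of exact order $\kappa_j^m$. In case (b) its modulus has exact order $\kappa_j^{-m}$. Both assertions now follow from (9) and the Lipschitz property of $\log|z-c|$. In case (c) the point is constant, so $\log|z_j^{(m)}|$ and $\log\operatorname{Im}z_j^{(m)}$ are $o(m)$. Then (10) gives the result, because

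$$\operatorname{Im}z_j^{(m)}\le|z_j^{(m+1)}-\bar z_j^{(m)}|\le|z_j^{(m+1)}|+|z_j^{(m)}|.\qquad\square$$

We can now characterize geometric convergence.

**Theorem 6** (*necessary and sufficient conditions*). The following are equivalent:

(a) some reduced matrix $L=\Sigma-D^*$ satisfies the row deletion condition;

(b) the iteration (2) converges geometrically from almost every start;

(c) it converges geometrically from a set of starts of positive measure.

In this case $D^*$ is the only diagonal matrix that minimizes the rank of $\Sigma-D$, and for almost every start

$$\lim_{m\to\infty}\|d^{(m)}-d^*\|^{1/m}=\frac{\mu(L)}{1-\mu(L)}.\tag{15}$$

*Proof.* For a reduced matrix $L$, put $K(L)=\{(x,\Sigma x):x\in\ker L\}$. By (6), the vectors of $K(L)$ that vanish on $A$ form a subspace of codimension $|A|-r(A)$.

Assume (a). By (5) this codimension exceeds $|A|/2$ for every nonempty $A$. So $K(L)$ has full support, and each of its proper subspaces has smaller excess. An aligned subspace containing $K(L)$ has the same slopes and hence equals $K(L)$. Thus $K(L)$ is a core, and Theorem 5 gives (b). By Theorem 3, $q(A)\le|A|-r(A)$ for every $A$, with equality for the set on which $q$ is least. Therefore $\min_jq_j=1-\mu(L)$, which proves (15).

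Clearly (b) implies (c). Assume (c) and let $K$ be a core. Cases (b) and (c) of Theorem 5 cannot occur, so $K$ has full support and finite slopes $d_j^*$. Then $K\subset K(L)$ for $L=\Sigma-D^*$, and equality holds because $K$ is a core. For nonempty $A$, the vectors of $K$ that vanish on $A$ form a proper subspace of excess at least $e(K)-2(|A|-r(A))+|A|$. Hence $|A|>2r(A)$, which is (5).

Uniqueness follows by the argument of Anderson and Rubin. Suppose $d_j\ne d_j^*$, and choose disjoint sets $A,B$ of $r$ independent rows of $L$, neither containing $j$. The submatrix $L_{AB}$ is nonsingular. The minor of $\Sigma-D$ with rows $A\cup\{j\}$ and columns $B\cup\{j\}$ equals $\pm(d_j^*-d_j)\det L_{AB}$. So $\Sigma-D$ has rank greater than $r$. □

*Remark 1.* Starting from $d^{(0)}=0$ with $\Sigma=L+D^*$ is equivalent, by translation, to starting from $-d^*$ with $L$ in place of $\Sigma$. So for each $L$ satisfying the row deletion condition, the classical start succeeds for almost every vector of unique variances.

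## Sample Covariance Matrices

We call $\Sigma$ stable if $\Lambda_\Sigma$ is stable. A stable matrix has no isolated variable, since such a variable gives an aligned line of excess one.

**Theorem 7.** If $\Sigma$ is stable, then $\Psi$ has a unique fixed point $\hat z(\Sigma)\in H^n$, and $z^{(m)}\to\hat z(\Sigma)$ geometrically from every $z^{(0)}\in H^n$. For a Cauchy start, $d_j^{(m)}$ converges in distribution to $\mathcal C(\hat z_j)$. For almost every real start, no coordinate of $d^{(m)}$ converges.

*Proof.* By Lemmas 2 and 4 there is a fixed point $\hat z=g^{-1}(i)$, and $P=P(g\Lambda_\Sigma)$ has diagonal blocks $I/2$. Parametrize $H^n$ by $X\mapsto(e^Xg)^{-1}(i)$, where $X$ ranges over the space $\mathcal X$ of block diagonal matrices with symmetric traceless blocks. With the reflection $R=2P-I$, we have

$$P(e^Xg\Lambda_\Sigma)=P+PX(I-P)+(I-P)XP+O(\|X\|^2)=P+\tfrac12(X-RXR)+O(\|X\|^2).$$

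By (11), the derivative of $\Psi$ at $\hat z$ therefore sends $X$ to the block diagonal part of $RXR$. For the trace inner product on $\mathcal X$, this linear map is self-adjoint and has norm at most one. An eigenvalue $\pm1$ would require $RXR=\pm X$ for some nonzero $X\in\mathcal X$.

If the sign is negative, replace $X$ by $JX$. This matrix also belongs to $\mathcal X$, and $RJXR=JX$ because $RJ=-JR$. In either case some nonzero $X\in\mathcal X$ commutes with $P$. Then $e^{sX}$ preserves $g\Lambda_\Sigma$, and $V(e^{sX}g)$ has derivative $\operatorname{tr}(PX)=0$ for all $s$. This contradicts Lemma 4.

The derivative thus has norm less than one, and orbits near $\hat z$ converge to it geometrically. The even iterates of $\Psi$ are holomorphic, and they are locally bounded by (8). By Vitali's theorem they converge to $\hat z$ throughout $H^n$. This proves the first assertion, and Theorem 4 gives the second.

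Finally, the increments $d_j^{(m+1)}-d_j^{(m)}$ have Cauchy laws with scales bounded away from zero. Hence $\Pr\{|d_j^{(m+1)}-d_j^{(m)}|\le\varepsilon\}\le C\varepsilon$ for all $m$ and $\varepsilon$. By Fatou's lemma the increments tend to zero with probability zero. □

The vector $\hat d(S)=\operatorname{Re}\hat z(S)$ of limiting medians can be computed for a sample matrix $S$ by running (2) from any start in $H^n$. To study it near $\Sigma=L+D^*$, write $S=\Sigma+\varepsilon E$ and define

$$\Lambda(\varepsilon,E)=\{(x+\varepsilon L^+u,\ u+E(x+\varepsilon L^+u)):\ x\in\ker L,\ u\in\operatorname{col}L\},\tag{16}$$

where $L^+$ is the Moore–Penrose inverse. For $\varepsilon>0$ this is the graph of $(S-D^*)/\varepsilon$. It is Lagrangian and depends continuously on $(\varepsilon,E)$, also at $\varepsilon=0$.

**Lemma 5.** Let $n\ge7$. Suppose either that $L=0$, or that $L$ has no zero row and satisfies the row deletion condition. If $n=2r+2$, suppose also that no three rows of $L$ are proportional. Then $\Lambda(0,E)$ is stable for almost every symmetric $E$. In particular, taking $L=0$, almost every symmetric matrix of order $n\ge7$ is stable.

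*Proof.* Let $K\subset\Lambda(0,E)$ be nonzero and aligned, with $e(K)\ge0$. Let $B$ and $A$ be the parts of its support with finite and infinite slopes, and let $O$ be the set of remaining indices. Put $U=\ker L$ and

$$X=\{x:(x,y)\in K\}\subset U_B,\qquad\nu=\dim X,$$

$$s=|A|-2r(A),\qquad b=\dim U_{B\cup O}-\dim U_B.$$

By (5), $s\ge0$, with equality only if $A$ is empty. By (6), $b=|O|-r(A\cup O)+r(A)\le|O|$.

A vector $(0,y)\in K$ has $y\in(\operatorname{col}L)_A$. So $\dim K\le\nu+r(A)$, and $e(K)\ge0$ gives

$$|B|+s\le2\nu.\tag{17}$$

In particular $\nu\ge1$, since otherwise the support would be empty.

Let $C$ be diagonal, with the slopes on $B$ and zeros elsewhere. For $(x,y)\in K$ and $x'\in U_{B\cup O}$, the product $x'^ty$ equals both $x'^tEx$ and $x'^tCx$. For fixed $X$ and $C$, these equalities impose $\nu\dim U_{B\cup O}-\nu(\nu-1)/2$ independent linear conditions on $E$. The pair $(X,C)$ depends on $\nu(\dim U_B-\nu)+|B|$ parameters, and there are finitely many choices of $A$, $B$ and $\nu$. Hence, outside a null set of matrices $E$, we must have

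$$\nu b+\nu(\nu+1)/2\le|B|.\tag{18}$$

From (17) and (18), $\nu b+s\le\nu(3-\nu)/2\le1$. So $\nu\le3$ and $|B|\le6$, and $A\cup O$ is nonempty. By (5),

$$1\le|A\cup O|-2r(A\cup O)=s+2b-|O|\le s+b\le1.$$

Thus $s+b=1$ and $|O|=b$. If $b=1$, then $A$ is empty and $\nu=1$, so $n\le3$, a contradiction.

If $s=1$, then $O$ is empty, and (17) and (18) force $(\nu,|B|)=(1,1)$ or $(2,3)$. The rows of $L$ in $B$ have rank $\rho\le|B|-\nu$. Since $r(A)=r-\rho$, we get $n=|B|+1+2(r-\rho)$. If $L=0$ this gives $n\le4$. Otherwise $\rho=1$, $|B|=3$ and $n=2r+2$. Both cases are excluded. □

**Theorem 8** (*estimation without the number of factors*). Let $\Sigma=L+D^*$, where $n\ge7$ and $L$ has rank $r$ and satisfies the row deletion condition. If $n=2r+2$, assume that no three rows of $L$ are proportional. Let $\sqrt N(S_N-\Sigma)$ converge in distribution to a random symmetric matrix $E$ that has a density.

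Then $S_N$ is stable with probability tending to one, and $\sqrt N(\hat z(S_N)-d^*)$ converges in distribution. The limit of $\sqrt N(\hat d(S_N)-d^*)$ is an odd function of $E$.

*Proof.* Stability is an open condition on Lagrangian subspaces. Indeed, a limit of aligned subspaces of fixed dimension and support is aligned and has no larger support.

Every Lagrangian subspace becomes a graph after a suitable common rotation of the planes. To see this, let $Q_1,Q_2$ be the $x$- and $y$-parts of an orthonormal basis. The matrix $Q_1+iQ_2$ is unitary, so the polynomial $\det(Q_1+sQ_2)$ is nonzero for some real $s$.

By Lemma 2 and Theorem 7, each stable $\Lambda$ therefore has a unique point $\hat z(\Lambda)=g^{-1}(i)$ such that all $P_j(g\Lambda)=I/2$. This point is equivariant under $G$. It depends continuously on $\Lambda$ by the implicit function theorem, because the derivative computed in Theorem 7 has no eigenvalue one.

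Put $\varepsilon=N^{-1/2}$ and $E_N=\sqrt N(S_N-\Sigma)$. The space $\Lambda(\varepsilon,E_N)$ is the image of $\Lambda_{S_N}$ under an element of $G$ that acts by $z\mapsto(z-d^*)/\varepsilon$. Hence, when these spaces are stable,

$$\sqrt N(\hat z(S_N)-d^*)=\hat z(\Lambda(\varepsilon,E_N)).$$

Since no variable is isolated, $L$ has no zero row. By Lemma 5, $\Lambda(0,E)$ is almost surely stable. Openness and the continuous mapping theorem give the first two assertions, with limit $\hat z(\Lambda(0,E))$. The reflection $y\mapsto-y$ carries $\Lambda(0,E)$ to $\Lambda(0,-E)$ and replaces $\hat z$ by its negative conjugate. This proves the last assertion. □

*Remark 2.* The hypothesis on $S_N$ holds for normal samples with positive definite $\Sigma$. The limiting error of $\hat d$ is then symmetric about zero, whereas MTFA can have a bias of order $N^{-1/2}$ [Shapiro & ten Berge, 2000]. We do not claim that $S_N-\hat D$ is Gramian.

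## Relation to MTFA and MRFA

Weighted MTFA maximizes $w^tDw$ subject to $\Sigma-D$ being Gramian. The following theorem connects its weights with the iteration and gives an error bound for every step.

**Theorem 9.** Let $L=\Sigma-D^*$ and $w>0$. Suppose that all leverages of $W\operatorname{col}L$ are at most $p<1/2$. Put

$$\kappa=\frac p{1-p},\qquad\Delta(z)=\max_j\frac{w_j^2|z_j-d_j^*|^2}{\operatorname{Im}z_j}.$$

(a) For all $j$ and $m$, $w_j^2|z_j^{(m)}-d_j^*|\le\kappa^m\Delta(z^{(0)})$. For a Cauchy start and $\lambda>0$,

$$\Pr\Big\{\max_jw_j^2|d_j^{(m)}-d_j^*|>\lambda\kappa^m\Delta(z^{(0)})\Big\}\le n/\lambda.$$

(b) If $L$ is Gramian, then $D^*$ is the MTFA solution with weights $w$.

Such $w$ and $p$ exist if and only if $L$ satisfies the row deletion condition. In that case every $p$ with $\mu(L)<p<1/2$ is possible.

*Proof.* Replacing $\Sigma$ by $WLW$ and $z_j$ by $w_j^2(z_j-d_j^*)$, we may assume in (a) that $W=I$ and $D^*=0$. Let $x$ be as in Lemma 1 and put $y=Lx$. The leverage bound gives $|y_j|^2\le p\sum_k|y_k|^2$. Using (7), we obtain a form of Julia's lemma:

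$$|\Phi_j(z)|^2\le\kappa\sum_{k\ne j}|z_k|^2|x_k|^2\le\kappa\,\Delta(z)\,|\operatorname{Im}\Phi_j(z)|.$$

Thus $\Delta(\Psi(z))\le\kappa\Delta(z)$. Since $|z_j|\le\Delta(z)$, the first bound follows. The second follows from Theorem 4 and (3).

Part (b) is the theorem of Saunderson et al. [2012] quoted in the Introduction, applied to $W\Sigma W$.

By (4), some leverage of $W\operatorname{col}L$ is always at least $\mu(L)$, so (5) is necessary. Conversely, assume (5). The leverages of $W\operatorname{col}L$ and $W^{-1}\ker L$ add up to one in each coordinate. The latter can be made arbitrarily close to the vector $q$ in the proof of Theorem 6, whose least coordinate is $1-\mu(L)$. □

MTFA has to be supplied with suitable weights, while (2) attains the rate belonging to the best weights without using them. Finally we return to the hypotheses of Della Riccia and Shapiro and to Kaiser's suggestion.

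**Corollary 2.** Let $\Sigma=FF^t+D^*$, where $F$ is $n\times r$.

(a) If $r<n/2$ and no principal minor of order $r$ of $FF^t$ vanishes, then from almost every start (2) converges to $d^*$ with the exact rate $r/(n-r)$.

(b) If $n\ge8$ and $n/2<r<n$, then for almost every $F$ and almost every start, no coordinate of (2) converges.

*Proof.* In (a), any $r$ rows of $F$ are independent. So $r(A)=\max\{0,|A|-n+r\}$ and $\mu=r/n$, and Theorem 6 applies.

For (b) it suffices, by Theorem 7, to show that $\Sigma$ is stable for almost every $F$. Since $r>n/2$, we may assume that all minors of $\Sigma$ with disjoint row and column sets are nonzero. Let $K\ne0$ be aligned with $e(K)\ge0$, and define $A,B,O,C$ as in Lemma 5. The set $B$ is nonempty. The submatrix of $\Sigma-C$ with rows $B\cup O$ and columns $B$ has rank at most

$$|B|-\dim K\le(|B|-|A|)/2.$$

It contains a nonzero minor of order $\min\{|B|,\lfloor(|B|+|O|)/2\rfloor\}$. Hence $|A|+|O|\le1$. So a principal submatrix of order $k=|B|\ge n-1$ can be reduced to rank at most $\rho=\lfloor k/2\rfloor$.

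Matrices with this property form a semialgebraic set of dimension at most $k(\rho+1)-\binom\rho2$. The $r$-factor model on $k$ variables has dimension $\min\{k(r+1)-\binom r2,\binom{k+1}2\}$ [Drton, Sturmfels & Sullivant, 2007, Theorem 2]. This is strictly larger, because $\rho<r\le k$ and $k\ge7$. Hence $F$ lies in the zero set of a nonzero polynomial. □

The minimum rank solution is unique for almost every $F$ whenever $(n-r)^2>n+r$ [Bekker & ten Berge, 1997]. Thus for $n=9$ and $r=5$, for example, the communalities are generically unique and yet the iteration fails.

## Conclusion

Kaiser's suggestion becomes a theorem when uniqueness is replaced by the row deletion condition, and convergence is understood as geometric convergence from almost every start. Iterated squared multiple correlations then solve MRFA for every factor model that satisfies this condition, with no assumption on leverages or eigenvalues. This includes the models of rank $r<n/2$ considered by Della Riccia and Shapiro. The method does not supersede MTFA, which can also be exact when $r>n/2$.

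Theorem 7 and Lemma 5 explain why the procedure fails on empirical matrices of order at least seven. Under the assumptions of Theorem 8, a complex start turns the same recursion into a consistent estimator with no tuning constant. We have not decided whether convergence slower than geometric can occur for matrices that are neither stable nor covered by Theorem 6, as at $r=n/2$. The efficiency of $\hat d$ also remains to be studied.
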